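# A sharp leaf-size threshold for CART and the doubly exponential cost of greedy splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** CART is the standard algorithm for growing regression trees. Its published guarantees assume that the regression function is additive, or that every cell admits an informative split, and they leave open its worst-case behavior over a smoothness class. We prove two results for Lipschitz regression in dimension $d\ge3$. First, the minimum leaf size has a sharp threshold: with leaves of size $n^\kappa$, CART is uniformly consistent if $\kappa<(2/3)^{d-2}$, and its worst-case risk stays bounded away from zero if $\kappa>(2/3)^{d-2}$. Second, no stopping or pruning rule gives a worst-case risk below $n^{-(2/3)^{d-2}}$, up to logarithms, even for infinitely differentiable functions. Greedy splitting therefore needs $\varepsilon^{-(3/2)^{d-2}+o(1)}$ or more observations to reach risk $\varepsilon$, whereas a histogram needs only $O(\varepsilon^{-(d+2)/2})$.

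## 1 Introduction

The CART algorithm of Breiman et al. (1984) grows a tree by repeatedly making the axis-parallel cut that most reduces the residual sum of squares. It is also the base learner in bagging, random forests and boosting. Trees as a class are well suited to Lipschitz regression on $[0,1]^d$: a regular partition with about $n^{2/(d+2)}$ observations per cell attains the minimax risk $n^{-2/(d+2)}$ (Stone, 1982; Györfi et al., 2002).

Much less is known when the partition is chosen greedily. Mazumder and Wang (2023) ask for which regression functions CART is consistent, and at what rate, and they give answers under a structural condition. Without such a condition there are two obstacles. A cut sees only one-dimensional marginals, so it can miss an interaction entirely. Moreover, once the visible signal is exhausted, the cuts are driven by noise and tend to remove thin slices from the ends of a cell. We ask how far CART must be grown to overcome these obstacles, and how much accuracy greedy splitting costs.

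### 1.1 Main Contributions

**(1)** In Section 2 we show that the worst-case exponent of CART decays exponentially in the dimension.

**Theorem 1.1** (Theorem 2.1, Informal). *Under every stopping or pruning rule, the worst-case risk of CART over Lipschitz functions is $\gtrsim n^{-(2/3)^{d-2}}/\log^2n$.*

**(2)** In Section 3 we show that the same exponent is the exact boundary of uniform consistency.

**Theorem 1.2** (Theorem 3.2, Informal). *With minimum leaf size $n^\kappa$, the worst-case risk of CART vanishes polynomially if $\kappa<(2/3)^{d-2}$, and does not vanish if $\kappa>(2/3)^{d-2}$.*

In particular, the classical leaf size $n^{2/(d+2)}$ is uniformly consistent for $d=3,4,5$ and for no $d\ge6$. The same threshold holds for subsampled ensembles of CART trees.

**(3)** Locating the threshold requires control of the noise-driven cuts along an entire root-to-leaf path. Theorem 3.1 provides this without sample splitting, balance constraints or randomized cuts.

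### 1.2 Notations

Put $\theta=2/3$ and $L=\lceil\log_2n\rceil$. For a box $A$, let $|A|$ be its volume, $h_j(A)$ the length of its $j$-th side, and $A_{-j}$ the product of its other sides. Its *mass* is $m(A)=n|A|$. We write $N(A)$ for the number of observations in $A$, $\bar Y_A$ for their mean response, and $f_A$ for the average of $f$ over $A$. The norm of $L^2([0,1]^d)$ is $\|\cdot\|$. Constants, including those hidden in $\lesssim$ and $\asymp$, never depend on $n$ or $f$. All statements are for sufficiently large $n$.

### 1.3 Related Literature

Breiman et al. (1984) prove consistency assuming that the cells shrink. Meinshausen (2006) and Wager and Athey (2018) enforce shrinkage by modifying the splitting rule. For the original rule, Scornet et al. (2015) prove consistency in additive models, and Klusowski and Tian (2024) obtain a logarithmic rate there. Chi et al. (2022) and Mazumder and Wang (2023) obtain polynomial rates under a sufficient impurity decrease condition. Xu et al. (2026) study stopping rules, also under structural assumptions.

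On the negative side, Biau et al. (2008) show that greedy tree classifiers are not universally consistent. Tan et al. (2022) show that trees suffer the usual curse of dimensionality even on additive functions. Tan et al. (2024) prove lower bounds that are singly exponential in $d$ for Boolean covariates. Cattaneo et al. (2025) show that end cuts prevent polynomial rates in the supremum norm.

Closest to our construction, Blum et al. (2024) argue, with simulations, that linear main effects can distract CART from a pure interaction. We use this masking effect and add a mechanism that releases the main effects one at a time. Our upper bound borrows the notion of slow points from Kahane (1974).

## 2 The cost of greedy splitting

### 2.1 Preliminaries

We observe $n$ independent copies of $(X,Y)$, where $X$ is uniform on $[0,1]^d$, the dimension $d\ge3$ is fixed, and $Y=f(X)+\xi$. The function $f$ belongs to
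$$\mathcal F=\{f:\ |f|\le1,\ |f(x)-f(x')|\le|x-x'|\}.$$

**Assumption 2.1.** The noise $\xi$ is independent of $X$, centered and sub-Gaussian. It has a density that is bounded away from zero on $[-3,3]$.

Gaussian noise of any fixed positive variance qualifies.

A cut $(j,t)$ divides a box $A$ into $A_L=A\cap\{x_j\le t\}$ and $A_R=A\setminus A_L$. Given a leaf size $k$, the cut is *admissible* if both parts contain at least $k$ observations. Its *score* is the CUSUM statistic
$$V(A;j,t)=\sqrt{\frac{N(A_L)N(A_R)}{N(A)}}\;|\bar Y_{A_L}-\bar Y_{A_R}|,$$
whose square is the decrease in the residual sum of squares. Let $V(A)$ be the largest admissible score.

> **Algorithm 1: CART**
>
> **Input:** The sample and a leaf size $k\ge1$.
>
> - Start from the root $[0,1]^d$.
> - Split every node with at least $2k$ observations by an admissible cut of largest score. Place the threshold midway between the two adjacent observations. Break ties by the smallest $j$, then the smallest $N(A_L)$.
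>
> **Output:** The tree $\mathcal T_k$, and the estimator $\hat f_k$ equal to $\bar Y_B$ on each leaf $B$.

### 2.2 A lower bound for every pruning rule

Let $\mathcal G(\mathcal T_k)$ be the set of functions that are constant on each leaf of $\mathcal T_k$. It contains every estimator obtained by stopping early or pruning, whatever values are assigned to the resulting leaves. The following theorem is proved in Appendix B.

**Theorem 2.1.** *Under Assumption 2.1, there are $c>0$ and functions $f_n\in\mathcal F$, whose derivatives of each order are bounded uniformly in $n$, with the following property. If $f=f_n$, then with probability at least $1-1/n$, for every $1\le k\le n$,*
$$\inf_{g\in\mathcal G(\mathcal T_k)}\|g-f_n\|^2\ \ge\ c\,\min\Big\{1,\ \frac{k}{n^{\theta^{d-2}}\log^2n}\Big\}.\tag{2.1}$$

*Remark 2.1 (Sample complexity).* The case $k=1$ covers the original procedure, which grows the full tree and then prunes it. Worst-case risk $\varepsilon$ thus requires $n\ge\varepsilon^{-(3/2)^{d-2}+o(1)}$ as $\varepsilon\to0$. For $d=20$ the exponent exceeds $1400$, while that of a histogram is $11$.

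*Remark 2.2 (Origin of the exponent).* In a cell with $m$ observations, a linear trend dominates the noise until the corresponding side has length about $m^{-1/3}$. At that point $m^{2/3}$ observations remain. The function $f_n$ shows CART one trend at a time, so this loss occurs $d-2$ times. Meanwhile an interaction in the other two coordinates goes unnoticed.

## 3 The leaf-size threshold

### 3.1 Motivation

For Theorem 2.1 to give the true threshold, no Lipschitz function should be able to distract CART for longer. In direction $j$, the signal falls below the noise at the length $(n|A_{-j}|)^{-1/3}$. We show that CART cannot refine one side much beyond this length while neglecting the others.

### 3.2 Main results

Let $x$ be uniform on $[0,1]^d$ and independent of the sample. The *path* of $x$ is the sequence of nodes that contain it.

**Theorem 3.1.** *Grant Assumption 2.1, fix $\kappa,\delta\in(0,1)$, and let $k=\lceil n^\kappa\rceil$. There is $c_0>0$ such that, for every $f\in\mathcal F$, the following holds with probability at least $1-n^{-c_0}$. Either the leaf $B$ containing $x$ has diameter at most $n^{-c_0}$, or*
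$$h_j(B)\ \ge\ n^{-\delta}\min\big\{h_j(A),\ (n|A_{-j}|)^{-1/3}\big\}\tag{3.1}$$
*for every direction $j$ and every node $A$ on the path.*

The proof is in Appendix C. It leads to the threshold, which is proved in Appendix D.

**Theorem 3.2.** *Grant Assumption 2.1, fix $\kappa\in(0,1)$, and let $k=\lceil n^\kappa\rceil$.*

*(i) If $\kappa<(2/3)^{d-2}$, then $\sup_{f\in\mathcal F}\mathbb E\|\hat f_k-f\|^2\le n^{-c}$ for some $c>0$.*

*(ii) If $\kappa>(2/3)^{d-2}$, then $\sup_{f\in\mathcal F}\mathbb E\|\hat f_k-f\|^2\ge c$ for some $c>0$.*

**Corollary 3.3.** *Both conclusions hold for the average of any number of such estimators, each computed from $n$ observations drawn without replacement from a larger sample.*

*Remark 3.1 (Smoothness does not help).* For any fixed $s\ge1$, the construction of $f_n$ can be scaled to lie in the unit ball of $C^s$. The threshold is therefore unchanged when $\mathcal F$ is intersected with that ball.

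## 4 Conclusion

The number $(2/3)^{d-2}$ is the critical leaf-size exponent of CART over Lipschitz functions. It also caps the worst-case convergence exponent of every pruned CART tree.

The lower bounds are worst-case statements: for $d\ge4$, the function $f_n$ depends on $n$ through $d-3$ coefficients. We have not determined the best exponent $c$ in Theorem 3.2(i), or the behavior at $\kappa=(2/3)^{d-2}$. Our proofs also need every feature to be available at every node, so the threshold under feature subsampling remains open.

## A Concentration and population scores

By Assumption 2.1, the density of $(X,Y)$ is at least some $\pi_0>0$ on $[0,1]^d\times[-2,2]$. We may therefore attach a *mark* in $\{+,-,0\}$ to each observation, keeping the observations i.i.d., so that:

- each of the marks $+$ and $-$ has probability $\pi_0$;
- given the mark $\pm$, the pair $(X,Y)$ is uniform on $[0,1]^d\times\pm[1,2]$.

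Let $N^\pm(B)$ count the observations in $B$ with mark $\pm$. Let $\mathcal E$ be the event that, for all boxes $B\subset[0,1]^d$,
$$\big|\sqrt{N(B)}-\sqrt{m(B)}\big|+\big|\sqrt{N^\pm(B)}-\sqrt{\pi_0m(B)}\big|+\sqrt{N(B)}\,|\bar Y_B-f_B|\le C\sqrt{\log n}.\tag{A.1}$$

For large $C$ we have $\mathbb P(\mathcal E)\ge1-1/n$, by a standard argument (compare Wager and Walther, 2015). Apply Bernstein's inequality to the sums of $1$, of $1+f(X_i)$ and of the mark indicators over all boxes with corners in $n^{-1}\mathbb Z^d$. Any box lies between two such boxes whose masses differ by at most $2d$. For the noise, condition on the design and take a union bound over the at most $(n+1)^{2d}$ subsets picked out by boxes.

On $\mathcal E$, for a constant $C_0$, whenever $\max\{m(B),N(B)\}\ge C_0\log n$,
$$m(B)/2\le N(B)\le2m(B),\qquad N^\pm(B)\ge\pi_0m(B)/2.\tag{A.2}$$

Suppose the $j$-th side of $A$ has endpoints $a<b$. Let $G$ be the *marginal* of $f$ on this side, obtained by averaging over $A_{-j}$. With $\rho=|A_L|/|A|$, define the *population score*
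$$S(A;j,t)=\sqrt{\rho(1-\rho)}\,|f_{A_L}-f_{A_R}|=\frac{\big|\int_t^b(G-f_A)\big|}{\sqrt{(t-a)(b-t)}}.\tag{A.3}$$
Since $G$ is $1$-Lipschitz, $S(A;j,t)\le\sqrt{\rho(1-\rho)}\,h_j(A)$.

The function $(y,y')\mapsto yy'/\sqrt{y^2+y'^2}$ is $1$-Lipschitz in each argument and is at most $\min(y,y')$. Hence (A.1) gives $|V-\sqrt{m(A)}\,S|\lesssim\sqrt{\log n}$ for every admissible cut. On $\mathcal E$, the cut chosen at $A$ therefore satisfies
$$S(A;\text{chosen})\ge S(A;j,t)-C\nu(A)\quad\text{for all admissible }(j,t),\qquad\nu(A):=\sqrt{\frac{\log n}{m(A)}}.\tag{A.4}$$

## B Proof of Theorem 2.1

We construct $f_n$, follow CART through $d-2$ phases, and then bound the approximation error. We work on $\mathcal E$ throughout.

### B.1 Step I: The construction

Put $D=d-2$ and write $x=(u,v,z_1,\dots,z_D)$. Let $q=1/(8D)$ and $a_r=4q(r-1)$, so that $a_{D+1}=1/2$. Fix a smooth nondecreasing function $\chi$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and equals $1$ on $[1,\infty)$. Set $K_1\equiv1$ and, for $2\le r\le D$,
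$$F_r(u)=(1-u)\,\chi\big((u-a_r)/q\big),\qquad K_r=-F_r'.$$
For $r\ge2$, the function $K_r$ vanishes on $[0,a_r]$ and equals $1$ on $[a_r+q,1]$. Its average over $[a,1]$ is $\chi((a-a_r)/q)$, which is zero when $a\le a_r$.

Let $H_0$ be smooth, supported in $(\frac12,\frac34)\times(0,\frac12)$, and equal to $u+v$ on some square $\Sigma$. The function
$$H(u,v)=H_0(u,v)-H_0(\tfrac32-u,v)-H_0(u,1-v)+H_0(\tfrac32-u,1-v)$$
vanishes for $u\le\frac12$ and integrates to zero in each variable.

Let $\Lambda=\log^2n$ and $w_r=(n/\Lambda)^{-\theta^r/2}$. Then $w_{r-1}=o(w_r)$, and
$$n\,w_1\cdots w_r=\Lambda/w_r^2,\qquad m_*:=n\,w_1\cdots w_D\le n^{\theta^{d-2}}\log^2n.\tag{B.1}$$
Define
$$f_n=c_*\Big[H(u,v)+\sum_{r=1}^DK_r(u)\big(z_r-\tfrac12\big)+\sum_{r=1}^{D-1}w_rK_{r+1}(u)\big(z_r-\tfrac12\big)\Big],$$
where the constant $c_*\in(0,1]$ is small enough that $f_n\in\mathcal F$. Its derivatives of each order are bounded uniformly in $n$.

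Finally, let $\Gamma=\Sigma\times[\frac34,1]^D$, and choose $\zeta\in(0,q)$ with $2\chi(\zeta/q)/\sqrt q\le q/4$.

### B.2 Step II: The phases

Call a node of *type* $r\in\{1,\dots,D\}$ if:

- its $u$-side has endpoints $a$ and $1$, where $a\le a_r+3q$, and also $a\ge a_r+\zeta$ if $r\ge2$;
- its $v$-side, and its $z_s$-sides for $s>r$, equal $[0,1]$;
- its $z_s$-side has length at least $c_1w_s$ for $s\le r$, and at most $C_1w_s$ for $s<r$.

The constants $c_1\le1$ and $C_1$ are fixed below. The root has type $1$.

**Claim.** *There is a constant $C_2$ such that the following holds. If a node $A$ of type $r$ contains a point $x\in\Gamma$ and $m(A)\ge C_2\max(k,m_*)$, then $A$ is split. Its child containing $x$ has type $r$, or has type $r+1$ with $r<D$.*

For large $C_2$, (A.2) shows that every cut leaving a volume fraction of at least $q$ on each side is admissible. In particular, $A$ is split. Let $S^*$ be the supremum of the admissible population scores. Let $h$ and $\bar z$ be the length and midpoint of the $z_r$-side.

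The marginals of $f_n$ on $A$ are as follows.

- In direction $v$, and in direction $z_s$ for $s>r$, they are constant. These cuts have population score zero.
- In direction $z_s$ for $s<r$, population scores are at most $C_1w_s=o(w_r)$.
- In direction $z_r$, the marginal is linear with slope at least $c_*\chi(\zeta/q)$. The midpoint cut gives $S^*\gtrsim h$.
- In direction $u$, the marginal is $G_0+\beta K_{r+1}$. Here $G_0$ is constant on $[a_r+q,1]$ and $\beta=c_*w_r(\bar z-\frac12)$. For $r=D$ the second term is absent, and we set $\beta=0$.

*Cuts in direction $u$.* We use a quantitative form of the familiar fact that a CUSUM statistic does not peak inside a flat stretch (Venkatraman, 1992). Let $\Delta$ be the value of $G_0$ on $[a_r+q,1]$ minus its average over $[a,1]$. For $t>\max(a,a_r+q)$, formula (A.3) reads
$$S(t)=\sqrt{\frac{1-t}{t-a}}\;\Big|\Delta+\beta\,\chi\Big(\frac{t-a_{r+1}}q\Big)\Big|.\tag{B.2}$$
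If $a\ge a_r+q$, then $\Delta=0$. Otherwise the cut at $a_r+2q$ is admissible, and we compare with it. In both cases,
$$|\Delta|\sqrt{\frac{1-t}{t-a}}\le(1-q/2)S^*\qquad\text{for }t\ge a_r+3q.\tag{B.3}$$
For $r=D$, this bounds $S(t)$ for all such $t$.

Now let $r<D$. Evaluating (B.2) at the admissible point $t=a_{r+1}+q\le\frac12$ and using (B.3) gives $|\beta|\le2S^*$. Also $t-a\ge q$ whenever $t\ge a_{r+1}$, so
$$S(t)\le(1-q/2)S^*+\frac{|\beta|}{\sqrt q}\,\chi\Big(\frac{t-a_{r+1}}q\Big)\qquad\text{for }t\ge a_r+3q.\tag{B.4}$$
By the choice of $\zeta$, this gives $S(t)\le(1-q/4)S^*$ on $[a_r+3q,\,a_{r+1}+\zeta]$. For $t\ge a_{r+1}+3q$, comparing (B.2) with its value at $a_{r+1}+2q$ gives $S(t)\le(1-q/2)S^*$.

*The signal dominates the noise.* We claim that
$$S^*\gtrsim h+w_r.\tag{B.5}$$
This is clear if $h>1/8$. If $r<D$ and $h\le1/8$, then $\bar z\ge5/8$ because $x\in\Gamma$, and so $S^*\ge\beta/2\gtrsim w_r$. If $r=D$, then $m(A)\ge C_2m_*$ forces $h\ge w_D$, provided $C_2\ge C_1^{D-1}$. The constant in (B.5) does not depend on $c_1$ or $C_1$.

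By (B.1), $m(A)\gtrsim\Lambda/w_r^2$, so $\nu(A)\lesssim w_r/\sqrt{\log n}=o(S^*)$. By (A.4), the chosen cut has population score at least $(1-q/8)S^*$. Only three possibilities remain.

1. *The cut is in direction $z_r$.* Then $\sqrt{\rho(1-\rho)}\,h\gtrsim h+w_r$. Hence $\rho(1-\rho)\gtrsim1$ and $h\gtrsim w_r$, so both children have $z_r$-side at least $c_1w_r$. This fixes $c_1$, and the type stays $r$.
2. *The cut is in direction $u$, at $t\le a_r+3q$.* The point $x$ lies in the right child, which has type $r$.
3. *We have $r<D$, and the cut is in direction $u$, at $t\in[a_{r+1}+\zeta,\,a_{r+1}+3q]$.* Then (B.4) gives $|\beta|\gtrsim S^*$, so $h\lesssim S^*\lesssim w_r$. This fixes $C_1$, and the right child has type $r+1$.

This proves the claim.

### B.3 Step III: The approximation error

For each $x\in\Gamma$, take the first node on its path with mass below $C_2\max(k,m_*)$. By the claim, this node exists and its $(u,v)$-projection contains $\Sigma$. These nodes are disjoint and cover $\Gamma$. By (A.1), each contains at most $M$ leaves of $\mathcal T_k$, where $M\lesssim\max(1,m_*/k)$.

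Let $A$ be one of these nodes and let $B\subset A$ be a leaf. Let $b_1,b_2$ be the lengths of the $u$- and $v$-sides of the box $B\cap\Gamma$. Then $|B\cap\Gamma|/|A\cap\Gamma|\le b_1b_2/|\Sigma|$. On $\Gamma$, the function $f_n$ is affine, with slope $c_*$ in both $u$ and $v$. So every $g\in\mathcal G(\mathcal T_k)$ satisfies
$$\int_{B\cap\Gamma}(g-f_n)^2\ge|B\cap\Gamma|\,\frac{c_*^2(b_1^2+b_2^2)}{12}\gtrsim\frac{|B\cap\Gamma|^2}{|A\cap\Gamma|}.$$
By Cauchy–Schwarz, the sum over the leaves in $A$ is $\gtrsim|A\cap\Gamma|/M$. Summing over $A$ proves (2.1). ∎

## C Proof of Theorem 3.1

The argument has four steps.

- Step I records that $x$ is in a typical position relative to the tree.
- Step II shows that refining a side below the noise level produces nodes with *bounded* winning score.
- Step III shows that such nodes cannot accumulate unless any given side shrinks many times.
- Step IV applies Step III twice.

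Here $k=\lceil n^\kappa\rceil$, so on $\mathcal E$ every node has mass at least $k/2$. For a box $A\ni x$, let $r_j(A)$ be the distance from $x_j$ to the nearer end of the $j$-th side.

Fix a direction $j$. Put $\ell_i=8^{-i}$, and let $D_i$ be the open base-$8$ interval of length $\ell_i$ that contains $x_j$. Level $i$ is *crossed* if the $j$-th side of some node on the path does not contain $D_i$. In that case let $A^i$ be the first such node. The cut that creates $A^i$ lies in $D_i$, so $r_j(A^i)\le\ell_i$. Call the level *centered* if $r_j(A^i)\ge\ell_i/8$.

### C.1 Step I: The position of $x$

Put $g=\lceil(\delta/3)\log_8n\rceil$. For any fixed tree, the following hold for all $j$, outside a set of $x$ of measure at most $n^{-c}$.

**(P1)** For every integer $0\le s\le L$, the first node on the path with $|A_{-j}|\le2^{-s}$, if there is one, satisfies $r_j(A)>n^{-\delta/4}h_j(A)$.

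**(P2)** Every run of $g$ consecutive crossed levels in $[0,L]$ contains at least $g/4$ centered levels.

For fixed $j$ and $s$, the nodes in (P1) are disjoint as $x$ varies. The exceptional set therefore has measure at most $2n^{-\delta/4}$, and a union bound gives (P1).

For (P2), condition on $x_{-j}$ and $D_i$. This determines whether level $i$ is crossed and, if so, where the cut falls in $D_i$. At least three of the eight subintervals of $D_i$ are at distance at least $\ell_i/8$ from both this cut and the ends of $D_i$. The next digit of $x_j$ selects one of them with probability at least $3/8$, and the level is then centered. Count uncrossed levels as successes too. Azuma's inequality and a union bound give (P2).

### C.2 Step II: Nodes with bounded score

For a set $U$, define the discrepancy
$$Z(U)=\sup_B\Big(\big|N(B\cap U)-n|B\cap U|\big|+\Big|\sum_{X_i\in B\cap U}Y_i-n\int_{B\cap U}f\Big|\Big),$$
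where $B$ ranges over boxes in $[0,1]^d$. It is subadditive over disjoint sets, and monotone under inclusion of boxes.

For a vector $p=(p_l)_{l\ne j}$ of nonnegative integers, put
$$\Pi_p=\prod_{l\ne j}[x_l-2^{-p_l},\,x_l+2^{-p_l}],\qquad v_p=\prod_{l\ne j}2^{-p_l}.$$
Call the pair $(i,p)$ *$\lambda$-regular* if the following two conditions hold.

**(R1)** $Z([x_j-256\ell_i,\,x_j+256\ell_i]\times\Pi_p)\le\lambda\sqrt{n\ell_iv_p}$.

**(R2)** For each sign there is a *slow point* $y_\pm\in x_j\pm[4\ell_i/64,\,5\ell_i/64]$. This means that $Z(J\times\Pi_p)\le\lambda\sqrt{n|J|v_p}$ for every closed interval $J\ni y_\pm$ with $1/(nv_p)\le|J|\le\ell_i/64$.

For a crossed level, set $p_l(i)=\lfloor\log_2(1/h_l(A^i))\rfloor$. Then $A^i_{-j}\subset\Pi_{p(i)}$ and $|A^i_{-j}|\le v_{p(i)}\le2^d|A^i_{-j}|$. Proposition 3 below shows that most pairs $(i,p(i))$ are regular.

**Lemma C.1.** *Work on $\mathcal E$. Suppose that level $i$ is centered, level $i+2$ is crossed, $(i,p(i))$ is $\lambda$-regular, and*
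$$|A^{i+2}_{-j}|\ge|A^i_{-j}|/K,\qquad n|A^i_{-j}|\ell_i^3\le1.$$
*Then some node $A$ with $A^i\supseteq A\supsetneq A^{i+2}$ satisfies $V(A)\le\lambda'$, $r_j(A)\le\ell_i$ and $h_j(A)\ge\ell_i/8$. The constant $\lambda'$ depends only on $\lambda$, $K$ and $d$.*

*Proof.* Write $\ell=\ell_i$. The $j$-th side of $A^i$ contains both slow points. That of $A^{i+2}$ does not, because $r_j(A^{i+2})\le\ell/64$. Let $A$ be the last node whose $j$-th side contains both. The bounds on $r_j(A)$ and $h_j(A)$ follow.

The node $A$ is cut in direction $j$, between $x_j$ and one slow point. The child not containing $x$ contains that slow point in the closure of its $j$-th side. The other child has $j$-th side of length at least $\ell/16$.

Let $\mu$ be the value at $x_j$ of the $j$-th marginal of $f$ on $A$. Consider a slab $W=J\times A_{-j}\subset A$ with $N(W)\ge k$ and $J\subset[x_j-256\ell,x_j+256\ell]$. Suppose that either $|J|\ge\ell/64$ or the closure of $J$ contains a slow point. Since $v_{p(i)}\le2^dK|A_{-j}|$ and $m(W)\ge1$, regularity gives $Z(W)\lesssim\sqrt{m(W)}$. Also $m(W)\ell^2\le256$. Therefore
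$$\Big|\sum_{X_i\in W}(Y_i-\mu)\Big|\le Z(W)+256\,\ell\,m(W)\lesssim\sqrt{m(W)}.$$
By (A.2), for a constant $C_3$ depending only on $\lambda$, $K$ and $d$,
$$\sqrt{N(W)}\,|\bar Y_W-\mu|\le C_3.\tag{C.1}$$

If $h_j(A)\le256\ell$, then (C.1) applies to both children, and $V(A)\le2C_3$.

Otherwise, let $W$ be the child adjacent to the end of $A$ nearer to $x_j$. Its length is at most $2\ell$. Let $W'$ be the slab of length $128\ell$ at the same end. Both satisfy (C.1). By (A.2), both $W'$ and $A\setminus W'$ contain at least $16N(W)$ observations, so cutting off $W'$ is admissible.

The score of cutting off an end slab $U$ equals $\sqrt{N(U)N(A)/N(A\setminus U)}\,|\bar Y_U-\bar Y_A|$. Put $T=\sqrt{N(W)}\,|\bar Y_A-\mu|$. Applying the formula to $W'$ and to $W$ gives
$$4T-C_3\le V(A)\le2(T+C_3).$$
Hence $T\le3C_3/2$ and $V(A)\le5C_3$. ∎

### C.3 Step III: Competition between directions

A *$\lambda$-ladder in direction $l$* is a sequence of *rungs* $(A_t,s_t)$. Here $A_1\supseteq A_2\supseteq\cdots$ are split nodes on the path, and $s_1\ge s_2\ge\cdots$ are powers of $1/2$. We require:

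- **(L1)** $V(A_t)\le\lambda$;
- **(L2)** $r_l(A_t)/64\le s_t\le h_l(A_t)/4$;
- **(L3)** the masses $\mu_t=ns_t|(A_t)_{-l}|$ satisfy $\mu_t\ge100k$ and $\mu_{t+1}\le\mu_t/2$;
- **(L4)** $s_{t+1}<s_t$ whenever $\lfloor\log_2h_l(A_{t+1})\rfloor\ne\lfloor\log_2h_l(A_t)\rfloor$.

A *stage* is a maximal run of rungs with the same value of $\lfloor\log_2h_l(A_t)\rfloor$.

**Lemma C.2.** *For all $\lambda,\gamma>0$ there is $\epsilon>0$ such that, for every fixed $x$, the following event has probability at most $n^{-\epsilon}$: $\mathcal E$ holds, and some $\lambda$-ladder has at least $\gamma\log n$ rungs and at most $\epsilon\log n$ stages.*

*Proof.* Fix $l$, and an integer $b$ with $2^b\ge64/\pi_0$. Keeping every $b$-th rung, we may assume that $\mu_{t+1}\le2^{-b}\mu_t$ and that there are exactly $R=\lfloor(\gamma/b)\log n\rfloor$ rungs.

*Patterns.* Let $I(\sigma,s)=x_l+\sigma\cdot(s/2,s)$ for $\sigma=\pm1$. For stage $a$, let $\sigma_a$ point to the farther end of the $l$-th side of its last node. Define *group $a$* to consist of the intervals $I(\sigma_a,s)$, where $s$ runs over the powers of $1/2$ from the first to the last $s_t$ of the stage.

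The side length changes by a factor less than $2$ within a stage. So by (L2), group $a$ lies inside the $l$-th side of the last node of stage $a$. By (L4), all the intervals in all the groups are disjoint.

The *pattern* of the ladder consists of its groups and the numbers $R_a$ of rungs in its stages. Since $s_t\ge1/n$ and $R\le L$, the number of patterns is at most
$$\sum_{r\le\epsilon\log n}2^r\binom{L+1}{r}^3\le n^{\psi(\epsilon)},\qquad\psi(\epsilon)\to0\text{ as }\epsilon\to0.\tag{C.2}$$
From now on fix a deterministic pattern with intervals in $[0,1]$.

*Hiding coordinates.* Call an observation *$a$-hidden* if its $l$-th coordinate lies in an interval of some group $a'\ge a$. Let $\mathcal H_a$ be the $\sigma$-field generated by the data and the marks, with one exception: for each $a$-hidden observation, the $l$-th coordinate is replaced by the name of its interval.

These $\sigma$-fields increase with $a$. Given $\mathcal H_a$, the hidden coordinates are independent, and those with mark $\pm$ are uniform on their intervals.

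*The shadow path.* Define a decreasing sequence of index sets, starting from $\{1,\dots,n\}$. At a set $\mathcal S$, list its admissible splits, omitting those in direction $l$ that put $a$-hidden observations on both sides. Stop, with shadow score zero, if the list is empty or $\mathcal S$ has no $a$-hidden observation.

Otherwise take the best listed split, with the tie-breaking of Algorithm 1, and call its score the *shadow score*. If it is in direction $l$, move to the part holding the hidden observations. If not, move to the part on the same side as $x$.

This path and its scores are $\mathcal H_a$-measurable. Indeed, $\mathcal H_a$ determines the order between any hidden and any non-hidden observation.

*Trials.* A *trial* is a pair $(\mathcal S,I)$, with $\mathcal S$ on the shadow path and $I$ in group $a$, that meets the conditions below. Its *members* are the observations of $\mathcal S$ whose $l$-th coordinate lies in $I$, and its *size* $M$ is their number.

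- The shadow score of $\mathcal S$ is at most $\lambda$.
- $M\ge20k$, and each mark $\pm$ is carried by at least $\pi_0M/4$ members.
- On one side of $I$, the set $\mathcal S$ has at most $520M$ observations.

The collection of trials is $\mathcal H_a$-measurable. With $t_I$ the midpoint of $I$, call a trial *quiet* if
$$\Big|\sum_{i\in\mathcal S}(Y_i-\bar Y_{\mathcal S})\mathbf 1\{X_{il}\le t_I\}\Big|\le\lambda\sqrt{521M}.\tag{C.3}$$

Take the shortest initial segment of the shadow path that carries $R_a$ trials whose sizes are pairwise separated by factors of at least $16/\pi_0$. Select such a family by a fixed rule. Let $E_a$ be the event that the family exists and all its trials are quiet. The family is $\mathcal H_a$-measurable, and $E_a\in\mathcal H_{a+1}$.

*The probability of $E_a$.* Condition on $\mathcal H_a$. Reveal the coordinates of the members of the selected trials, in increasing order of size. Whether a trial is quiet depends only on the coordinates of its own members.

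When a trial of size $M$ is reached, at most $\pi_0M/8$ coordinates have been revealed. So at least $\pi_0M/8$ members of each mark are unrevealed. One of the intervals $\pm[1,2]$ is at distance at least $1$ from $\bar Y_{\mathcal S}$. For that mark, the coefficients $|Y_i-\bar Y_{\mathcal S}|$ are at least $1$ and within a factor $2$ of each other.

Condition on all coordinates except the unrevealed ones of that mark. The sum in (C.3) is then a constant plus a weighted sum of independent fair bits, with variance at least $\pi_0M/32$. By the Berry–Esseen theorem, its law is within $O(M^{-1/2})$ of a Gaussian law in Kolmogorov distance. Hence the trial is quiet with conditional probability at most $1-q_0$, where $q_0=q_0(\lambda,\pi_0)>0$.

It follows that $\mathbb P(E_a\mid\mathcal H_a)\le(1-q_0)^{R_a}$, and so
$$\mathbb P\Big(\bigcap_aE_a\Big)\le(1-q_0)^R.\tag{C.4}$$

*A ladder forces every $E_a$.* Suppose that $\mathcal E$ holds and a ladder with the fixed pattern exists. Let $A^*$ be the last node of stage $a$. Its $l$-th side contains all groups $a'\ge a$, and by (A.2) it contains $a$-hidden observations.

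No cut in direction $l$ on the path above $A^*$ can therefore separate hidden observations. By induction, the shadow path agrees with the true path down to $A^*$. At each node $A$ strictly above $A^*$, the shadow score equals $V(A)$. At $A^*$ it is at most $V(A^*)\le\lambda$.

Each rung of stage $a$, paired with $I(\sigma_a,s_t)$, is a trial. Indeed, its slab has mass $\mu_t/2$, so (A.2) gives $\mu_t/4\le M\le\mu_t$ and the condition on marks. By (L2), the part of $A_t$ on one side of the interval has mass at most $65\mu_t$. That part holds at most $130\mu_t\le520M$ observations. The sizes of these trials are separated by factors of at least $2^b/4\ge16/\pi_0$.

The selected family therefore exists, and it uses only true nodes $A\supseteq A^*$ with $V(A)\le\lambda$. For each selected trial, $M\ge20k$ and (A.2) show that the cut $(l,t_I)$ is admissible. Its smaller part has at most $521M$ observations. Its score is thus at least the left side of (C.3) divided by $\sqrt{521M}$. Since this score is at most $\lambda$, the trial is quiet, and $E_a$ holds.

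The constant $q_0$ does not depend on $\epsilon$. Combining (C.2) and (C.4), summing over $l$, and taking $\epsilon$ small proves the lemma. ∎

### C.4 Step IV: Conclusion

We work on $\mathcal E$ and assume (P1) and (P2). We also exclude the exceptional events of Proposition 3 and Lemma C.2, for the constants chosen below. By Fubini's theorem, all this has probability at least $1-n^{-c}$.

Suppose that (3.1) fails for some $j$ and $A$. Let $\ell^*$ be the minimum in (3.1), so that $h_j(B)<n^{-\delta}\ell^*$. Choose $g$ consecutive levels with
$$n^{-3\delta/4}\ell^*\le\ell_i\le n^{-\delta/4}\ell^*.$$
These levels lie in $[0,L]$. They and the next two levels are crossed, because their lengths exceed $h_j(B)$.

Choose $s$ with $|A_{-j}|\le2^{-s}<2|A_{-j}|$, and let $A^\circ\supseteq A$ be the corresponding node in (P1). Then $r_j(A^\circ)>n^{-\delta/4}\ell^*\ge\ell_i$, so each $A^i$ lies below $A^\circ$. Consequently,
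$$n|A^i_{-j}|\ell_i^3\le2n|A_{-j}|\ell_i^3\le2n^{-3\delta/4}\le1.$$

At least $g/4$ of the chosen levels are centered. Next, $\sum_i\log(|A^i_{-j}|/|A^{i+2}_{-j}|)\le2\log n$. So for a large constant $K$, at most $g/16$ levels have a ratio above $K$. By Proposition 3, for a large constant $\lambda$, at most $g/16$ levels are irregular.

Lemma C.1 thus applies to at least $g/8$ levels. Keep at least $g/16$ of them with the same parity. The resulting nodes, with $s=\ell_i/64$, form a $\lambda'$-ladder in direction $j$. Its masses are at least $n^{\delta/4}m(B)/64\ge100k$. By Lemma C.2, it has more than $\epsilon_1\log n$ stages, for a constant $\epsilon_1>0$.

Take one node from every third stage. The volumes of these nodes $A_t$ decrease by factors greater than $4$, and $m(A_t)\ge800k$. Now let $l$ be *any* direction, and put $s_t=2^{\lfloor\log_2h_l(A_t)\rfloor}/4$. Then $\mu_t\in(m(A_t)/8,\,m(A_t)/4]$, so the pairs $(A_t,s_t)$ form a $\lambda'$-ladder in direction $l$.

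This ladder has at least $(\epsilon_1/3)\log n$ rungs. A second application of Lemma C.2 shows that it has more than $\epsilon_2\log n$ stages, for a constant $\epsilon_2>0$. Hence $h_l(B)\le2^{2-\epsilon_2\log n}$ for every $l$, which proves the theorem. ∎

## D Proofs of Theorem 3.2 and Corollary 3.3

Part (ii) follows from Theorem 2.1. For part (i), put
$$\gamma=\theta^{d-2}-\kappa,\qquad\delta=\frac{\gamma}{100d},\qquad\omega=n^{-\gamma/2},\qquad\eta=n^{-\min(\delta,\,c_0/2)},$$
where $c_0$ comes from Theorem 3.1. Work on $\mathcal E$ and on the event of that theorem. Suppose that the oscillation of $f$ on the leaf $B\ni x$ exceeds $\eta$. Then $B$ has diameter greater than $n^{-c_0}$, so (3.1) holds. We show that the set of such $x$ has polynomially small volume.

### D.1 Step I: How far $d-2$ sides can shrink

For every set $\mathcal J$ of $d-2$ directions, we claim that
$$n\prod_{j\in\mathcal J}h_j(B)\ge n^{\theta^{d-2}-(d-2)\delta}.\tag{D.1}$$

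Let $e_j=\min\{1,n^\delta h_j(B)\}$. If $e_j<1$, let $A$ be the last node on the path with $h_j(A)>e_j$. This node is cut in direction $j$, and (3.1) gives $n|A_{-j}|e_j^3\ge1$.

List the directions $j\in\mathcal J$ with $e_j<1$ in the order in which these nodes occur. Put $U_0=n$ and $U_t=ne_{j_1}\cdots e_{j_t}$. At the $t$-th node we have $n|A_{-j_t}|\le U_{t-1}$. Hence $U_{t-1}(U_t/U_{t-1})^3\ge1$, that is, $U_t\ge U_{t-1}^{2/3}$. Iterating gives $n\prod_{j\in\mathcal J}e_j\ge n^{\theta^{d-2}}$, which implies (D.1).

### D.2 Step II: The last long side

Let $l$ be the direction of the longest side of $B$, so that $h_l(B)\ge\eta/\sqrt d$. By (D.1),
$$n|B_{-j}|\ge n^{\kappa+\gamma-d\delta}\qquad\text{for every }j\ne l.\tag{D.2}$$
A leaf has fewer than $2k$ observations, so $m(B)\lesssim n^\kappa$. Thus $h_j(B)\le\omega$ for all $j\ne l$.

Let $P$ be the first node on the path whose sides other than the $l$-th are all at most $\omega$. Let $A$ be its parent, $Q$ its sibling, and $j\ne l$ the direction in which $A$ is cut. Then $h_j(A)>\omega$, and (D.2) gives $m(A)\ge n^{\kappa+\gamma/2-d\delta}$.

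We claim that $h_j(P)<n^{-3\gamma/4}$. Otherwise, (D.2) gives $m(P)\ge n^{\kappa+\gamma/4-d\delta}$. Consider a node $P'$ with $P\supseteq P'\supseteq B$ and $P'_{-l}=P_{-l}$. Proposition 2 gives a cut of $P'$ in direction $l$ with population score $\gtrsim\eta^2$. Both of its parts have mass $\gtrsim\eta^2m(P)\ge n^{\kappa+\gamma/8}$, so it is admissible.

Cuts of $P'$ in the other directions have population score at most $\omega$, and $\omega+\nu(P')=o(\eta^2)$. By (A.4), the node $P'$ is split in direction $l$. By induction along the path, $B$ itself is split. This contradiction proves the claim.

### D.3 Step III: Thin slices cover little volume

The node $P$ is therefore a slice of $A$ with volume fraction $\rho<n^{-\gamma/4}$. Since $n^\delta h_j(P)<h_j(A)$, condition (3.1) gives $n|A_{-j}|h_j(P)^3\ge n^{-3\delta}$. Hence $m(A)\rho^3\ge n^{-3\delta}$, and
$$\rho^{3/2}+\nu(A)+\nu(Q)\lesssim n^{2\delta}\rho^{3/2}=o(\rho\eta^2).\tag{D.3}$$

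Take the cut $(l,t)$ that Proposition 2 provides for $P$. It is admissible in both $A$ and $Q$, because $\eta^2m(A)/k\to\infty$. Proposition 1, (A.4) and (D.3) give $S(A;l,t)=o(\rho\eta^2)$.

The $l$-th marginal on $A$ is $\rho$ times the marginal on $P$ plus $1-\rho$ times the marginal on $Q$. By (A.3),
$$S(Q;l,t)\ge\rho\,S(P;l,t)-S(A;l,t)\gtrsim\rho\eta^2.$$
Since $Q$ has an admissible cut, it is split. Let $Q^\circ$ be its smaller child. Proposition 1, (A.4) and (D.3) give $(|Q^\circ|/|Q|)^{3/2}\gtrsim\rho\eta^2$. Therefore
$$|P|\lesssim\rho^{1/3}\eta^{-4/3}|Q^\circ|\le n^{-\gamma/20}|Q^\circ|.$$

Different nodes $P$ have different siblings $Q$, and each such $Q$ has volume at least $1/n$. A point lies in the smaller child of at most $L+1$ nodes of volume at least $1/n$. Thus $\sum_Q|Q^\circ|\le L+1$, and all the slices $P$ together have volume $\lesssim n^{-\gamma/20}\log n$.

### D.4 Step IV: The risk

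We have shown that, with probability at least $1-n^{-c}$, the event $\mathcal E$ holds and $f$ oscillates by at most $\eta$ on the leaf of $x$. In that case (A.1) gives
$$|\hat f_k(x)-f(x)|\le\eta+C\sqrt{(\log n)/k}.$$
On the remaining event, use $|\hat f_k|\le\max_i|Y_i|$, the bound $\mathbb E\max_iY_i^4\lesssim\log^2n$, and Cauchy–Schwarz. This proves part (i). ∎

*Proof of Corollary 3.3.* Part (i) passes to averages by Jensen's inequality. For part (ii), take $f=f_n$, and let $\tilde f$ be its orthogonal projection onto $\mathcal G(\mathcal T_k)$. On $\mathcal E$, Theorem 2.1 and (A.1) give
$$\langle f-\hat f_k,f\rangle=\|f-\tilde f\|^2+\langle\tilde f-\hat f_k,f\rangle\ge c-C\sqrt{(\log n)/k}.$$
The complement of $\mathcal E$ is handled as in Step IV, so $\mathbb E\langle f-\hat f_k,f\rangle\ge c/2$. By linearity, the same bound holds for the average of the trees. Since $\|f\|\le1$, Cauchy–Schwarz completes the proof. ∎

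## E Auxiliary propositions

Propositions 1 and 2 concern population scores and are used in Appendix D. Proposition 3 supplies the slow points used in Appendix C.

**Proposition 1.** *On $\mathcal E$, suppose that a node $A$ is split and its smaller child has volume fraction $\rho$. Then $S(A;\mathrm{chosen})\lesssim\rho^{3/2}+\nu(A)$.*

**Proposition 2.** *Suppose that $f\in\mathcal F$ oscillates by more than $\eta$ on a box $P$, and that $h_j(P)\le\eta/(4d)$ for all $j\ne l$. Then there is a cut $(l,t)$ with $S(P;l,t)\ge\eta^2/128$, both of whose parts have $l$-th side of length at least $\eta^2/256$.*

**Proposition 3.** *For every $\gamma>0$ there is $\lambda$ such that, for each fixed $x$, the following holds with probability at least $1-1/n$. Take any direction $j$, any run of consecutive levels in $[0,L]$, and any coordinatewise nondecreasing sequence $p(i)$ on that run with $n\ell_iv_{p(i)}\ge1$. Then at most $\gamma\log n$ of the pairs $(i,p(i))$ fail to be $\lambda$-regular.*

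### E.1 Proofs of the auxiliary results

*Proof of Proposition 1.* Let $P$ be the smaller child. If $\rho\ge1/32$ or $m(P)\le C_0\log n$, the claim follows from $S\le2\sqrt\rho$.

Otherwise let $P'\supset P$ be the end slab with volume fraction $16\rho$. By (A.2), cutting off $P'$ is admissible. Put $\Delta=|f_P-f_A|$, and note that $|f_{P'}-f_P|\le16\rho$. By (A.4),
$$4\sqrt\rho\,(\Delta-16\rho)-C\nu(A)\le S(A;\text{chosen})\le2\sqrt\rho\,\Delta.$$
Thus $2\sqrt\rho\,\Delta\le64\rho^{3/2}+C\nu(A)$. ∎

*Proof of Proposition 2.* The $l$-th marginal $G$ is within $\eta/4$ of $f$ on $P$, so it oscillates by more than $\eta/2$. Since $G$ is $1$-Lipschitz, there is an interval of length $\eta/8$ on which $G-f_P$ has constant sign and modulus at least $\eta/8$. One endpoint $t$ of this interval satisfies $|\int_t^b(G-f_P)|\ge\eta^2/128$.

The bound on the score follows from (A.3). The bound on the lengths follows because $G-f_P$ has integral zero and modulus at most $2$. ∎

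*Proof of Proposition 3.* Replace the sample size by an independent Poisson variable with mean $n$. It equals $n$ with probability $\gtrsim n^{-1/2}$, so it suffices to obtain failure probability $n^{-2}$ in this model. The samples in disjoint sets are now independent.

*A moment bound.* If $M\ge1$ and $n|U|\lesssim M$, then
$$\mathbb E\exp\big(Z(U)/\sqrt M\big)\le C.\tag{E.1}$$
To prove this, we may assume $U\subset[0,1]^d$. We use the following consequence of Theorems 2.14.1 and 2.14.5 of van der Vaart and Wellner (1996). For a VC-subgraph class with sub-Gaussian envelope, the supremum of the normalized empirical process has sub-Gaussian norm bounded in terms of the VC index and the sub-Gaussian norm of the envelope, uniformly in the sample size.

Apply this to the classes $\{\mathbf 1_B\}$ and $\{y\mathbf 1_B\}$, conditionally on $N=N(U)$. It gives $Z(U)\le\sqrt N\,\Xi+2\big|N-n|U|\big|$, where $\Xi$ has bounded conditional sub-Gaussian norm. Hence
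$$\mathbb E\big[e^{Z(U)/\sqrt M}\,\big|\,N\big]\lesssim\exp\Big(\frac{CN}M+\frac{2\big|N-n|U|\big|}{\sqrt M}\Big).$$
Cauchy–Schwarz and the Poisson moment generating function give (E.1).

Now fix the direction, the run and the sequence $p(i)$. The entries of $p(i)$ are at most $L$ and are monotone in $i$, so there are only $n^{O(1)}$ choices.

*Condition (R1).* Let $U_i$ be the box in (R1), and put $M_i=n\ell_iv_{p(i)}$. The boxes are nested, and $M_{i+1}\le M_i/8$. Take the box after the last one to be empty.

The variables $Z_i=Z(U_i\setminus U_{i+1})/\sqrt{M_i}$ are independent and satisfy $\mathbb Ee^{Z_i}\le C$. By subadditivity, $\sum_iZ(U_i)/\sqrt{M_i}\le2\sum_iZ_i$. So the probability that (R1) fails at more than $(\gamma/2)\log n$ levels is at most $C^{L+1}n^{-\lambda\gamma/4}$.

*Condition (R2).* Fix a level and a sign, and write $p=p(i)$. Build a binary tree of closed intervals. Its root is $x_j\pm[4\ell_i/64,5\ell_i/64]$, and the children of an interval are its first and last quarters. Keep the generations with $n|I|v_p\ge1$. If there are none, (R2) is vacuous.

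Let $3I$ be the concentric interval of triple length. Call $I$ *calm* if
$$Z(3I\times\Pi_p)\le(\lambda/2)\sqrt{n|I|v_p}.$$
By (E.1), this fails with probability at most $\tau=Ce^{-\lambda/2}$. Call $I$ *alive* if it is calm and either belongs to the last generation or has an alive child.

Whether $I$ is alive depends only on the sample in $3I\times\Pi_p$. The triples of the two children of $I$ have disjoint interiors. If each child fails to be alive with probability at most $2\tau$, then $I$ fails with probability at most $\tau+4\tau^2$. This is at most $2\tau$ when $\tau\le1/4$. By induction, the root is alive with probability at least $1-2\tau$.

In that case, follow alive children to the last generation and pick a point $y$ in the final interval. For $J\ni y$ as in (R2), some interval $I$ of this chain has $|J|\le|I|<4|J|$. Then $J\subset3I$, and calmness of $I$ gives the bound in (R2). So $y$ is a slow point.

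The tripled roots at different levels are disjoint, so failures of these constructions at different levels are independent. The probability that (R2) fails at more than $(\gamma/2)\log n$ levels is therefore at most $2^{L+1}(4\tau)^{(\gamma/2)\log n}$.

For large $\lambda$, both failure probabilities are smaller than any prescribed power of $1/n$. A union bound over the $n^{O(1)}$ choices completes the proof. ∎
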